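# ON THE MODE OF AN EMPIRICAL HISTOGRAM FOR SUMS IN A RANDOM ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

> Drop $k$ balls through $n$ rows of a Galton board whose pins have independent, identically distributed biases $\omega$, the same for all the balls. Assume that $\omega$ is not constant, that $\omega(1-\omega)$ has a finite negative moment, and that $k\gg\sqrt n(\log n)^2$. With probability tending to one, the histogram has a single tallest bar. In the limit, its location is normal, its size is double-exponential, and the two are independent. The location has scale $\sqrt{n/\log n}$, however large $k$ is. The bar overshoots the normal curve by a factor asymptotic to a constant times $\log n$, and the constant is identified. The main step is to prove that the invariant density of this random walk in random environment has an exponential tail, and to find the exact rate.

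**1. Introduction.** Diaconis and Freedman [8] studied the tallest bar in a histogram of $k$ independent copies of a lattice sum $S_n$. For $\sqrt n(\log n)^3\ll k\ll n^{5/2}$, they found a normal limit for its location and an independent double-exponential limit for its size. For larger $k$, the bar settles at the center.

The standard illustration of such a histogram is Galton's board. But all the balls meet the same pins, so imperfect pins make the sums dependent. The histogram is still close to the normal curve in the weak sense [4, 11]. This paper determines what happens to its mode. Under a mild condition on the pins:

- the limit law of [8] persists, with no upper restriction on $k$;
- the scale of the location depends neither on $k$ nor on how imperfect the pins are;
- the tallest bar exceeds the normal curve by an unbounded factor.

Here is the model. Let $\omega(t,j)$, for integers $t$ and $j$, be independent copies of a variable $\omega$ in $[0,1]$. A ball at site $j$ of row $t$ goes to site $j+1$ of the next row with chance $\omega(t,j)$, and otherwise to site $j$. Assume

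$$p=E\omega,\qquad q=1-p,\qquad \sigma^2=pq,\qquad v=\operatorname{Var}\omega>0,\tag{1.1}$$

$$E\{[\omega(1-\omega)]^{-\varepsilon_0}\}<\infty\quad\text{for some }\varepsilon_0>0.\tag{1.2}$$

Let $S_n$ be the site in row $n$ of a ball started at site $0$ of row $0$. Unconditionally, $S_n$ is binomial $(n,p)$. Let $P_n(j)$ be the chance that $S_n=j$ given the pins. Drop $k$ balls, independently given the pins, and let $N_j$ count those which end at $j$.

Let $[w_-,w_+]$ be the smallest closed interval carrying $\omega$. Let $\theta_t$ be the largest chance of passing from one specified site to another in $t$ steps, over all boards with biases in $[w_-,w_+]$. This sequence is nonincreasing. Put

$$\theta=\lim\theta_t,\qquad \nu=(\sigma^2-v)/v,\qquad \alpha=\nu/\theta.\tag{1.3}$$

As shown in §4, $\theta$ is positive. It equals $1$ if $w_-=0$ or $w_+=1$, and it equals $1-w_-/w_+$ if $w_-+w_+=1$. Also put

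$$l=k/(\sigma\sqrt{2\pi n}),\qquad a_n=\sigma\sqrt{2n/\log n},\tag{1.4}$$

and write $\Phi$ for the standard normal distribution function.

**THEOREM 1.5.** *Assume (1.1–2). There are constants $u_n\sim(\log n)/(2\alpha)$, depending only on the law of $\omega$, with the following property. Let $n\to\infty$ and $k/[\sqrt n(\log n)^2]\to\infty$. Then, with probability tending to one, exactly one index $L_n$ attains $M_n=\max_jN_j$. Moreover,*

$$P\Big\{\frac{L_n-np}{a_n}<y,\ \ \alpha\Big(\frac{M_n}{l}-u_n\Big)<x\Big\}\longrightarrow\Phi(y)\exp(-e^{-x}).$$

*The same holds with $kP_n(j)$ in place of $N_j$.*

The proof rests on a result about the board itself. Put a unit mass on every site of row $-t$, and let the pins divide the masses as they descend. The mass reaching site $0$ of row $0$ is a martingale in $t$. Its limit $f$ is the density of the invariant law of the environment seen from a ball [11].

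**THEOREM 1.6.** *Assume (1.1–2). As $m\to\infty$, $\log P\{f>m\}\sim-\alpha m$, and for every real $x$,*

$$P\{f>m+x\}/P\{f>m\}\longrightarrow e^{-\alpha x}.$$

If $\omega$ has a beta distribution, the model is exactly solvable [2]. Then $\nu f$ is gamma with index $\nu$, so Theorem 1.6 is known in that case: see Coppersmith et al. [7], and Thiery and Le Doussal [12] for the gamma fluctuations of a single $P_n(j)$. Dunlap and Gu [9] prove a local limit theorem with a random factor like $f$ for stochastic flows. I know of no earlier limit law for $\max_jP_n(j)$.

For general pins, the work on the tail of $f$ that I know is heuristic. The same recursion describes forces in bead packs [7], where neighboring masses are usually treated as independent. That approximation predicts a tail thinner than exponential when $\omega$ is bounded away from $0$ and $1$ [6]. Theorem 1.6 shows that the prediction fails on the present board. On the other hand, physical arguments predict a gamma law for the mass of a long interval [5], and this agrees with the factor $\nu$ in (1.3).

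Some condition like (1.2) is needed for the formula for $\alpha$; an example is given at the end of §4. The constants $u_n$ are quantiles of $f$, and only their leading order is found here. The proof uses the fact that each step has two possible values.

**2. Heuristics and first bounds.** Fix a target site. Let $h_t(x)$ be the chance, given the pins, of reaching it from $t$ rows above and $x$ sites to the left. Then $h_0=\delta_0$, the indicator of $0$. After relabelling the pins,

$$h_{t+1}(x)=\omega_{t,x}h_t(x-1)+(1-\omega_{t,x})h_t(x).\tag{2.1}$$

This is the random average process of [10]. Other initial functions will be used too; they are nonnegative with finite support unless stated otherwise. Let $\mathcal F_t$ be generated by the pins used before time $t$, and put

$$d_t(x)=h_t(x)-h_t(x-1),\qquad W_t=\sum_xh_t(x),\qquad A_t=\sum_{s<t}\sum_xd_s(x)^2.$$

Then $W_{t+1}-W_t=-\sum_x(\omega_{t,x}-p)d_t(x)$, and $f=W_\infty$ when $h_0=\delta_0$. Also,

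$$d_{t+1}(x)=(1-\omega_{t,x})d_t(x)+\omega_{t,x-1}d_t(x-1).\tag{2.2}$$

So $d_t$ is a signed mass descending a board of the same kind. Neither $\max h_t$ nor the total variation $\sum|d_t|$ can increase, and unimodality of $h_t$ is preserved.

For a function $G$ with $G(0)=0$, write $G[h]=\sum_xG(h(x))$. Put

$$\Delta_G(a,b;\omega)=G(\omega a+(1-\omega)b)-pG(a)-qG(b).$$

Then

$$G[h_{t+1}]-G[h_t]=\sum_x\Delta_G(h_t(x-1),h_t(x);\omega_{t,x}),\tag{2.3}$$

and the terms are independent given $\mathcal F_t$. For smooth $G$, Taylor's formula gives

$$\log Ee^{\Delta_G(a,b;\omega)}=\tfrac12v(a-b)^2\{G'(b)^2-\nu G''(b)\}+O(|a-b|^3).\tag{2.4}$$

The braces vanish for $G(h)=-\nu\log(1-zh/\nu)$. For beta pins the whole expression then vanishes, by a classical identity. In general, $\exp G[h_t]$ is nearly a martingale, and its limit is $e^{zf}$. After boundedly many steps, $\max h_t$ cannot be much above $\theta$. This suggests that $Ee^{zf}$ is finite for $z<\nu/\theta$.

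The difficulty is that the remainder in (2.4) matters wherever $h_t$ is steep. This is dealt with in §3. The matching lower bound is in §4, the ratio limit in §5, and the mode in §6.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Hoeffding's lemma will be used often: if $X$ ranges over an interval of length $r$, then $\log Ee^X\le EX+r^2/8$.

**LEMMA 2.5.** *Suppose $h_0\le\eta$, and let $B=\sum h_0^2$. For all $t$,*

(a) $E\exp\{y(A_t+\sum h_t^2)\}\le e^{CyB}$ *if* $0\le y\le c/\eta^2$;

(b) $E\exp\{z(W_t-W_0)\}\le e^{Cz^2B}$ *if* $|z|\le c/\eta$.

*Proof.* Let $\gamma=\sigma^2-v>0$ and $G(h)=\gamma h^2/\eta^2$. Then $\Delta_G$ has mean $-\gamma^2(a-b)^2/\eta^2$, and its range has length at most $2\gamma|a-b|/\eta$. So $\exp\{G[h_t]+\gamma^2A_t/(2\eta^2)\}$ is a supermartingale. Jensen's inequality gives (a).

Likewise, $\exp\{2z(W_t-W_0)-z^2A_t/2\}$ is a supermartingale. By Schwarz's inequality, the left side of (b) is at most $(Ee^{z^2A_t/2})^{1/2}$. Now use (a). □

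The next proof adapts Nash's argument for heat kernels.

**LEMMA 2.6.** *If $h_0=\delta_0$, then $P\{\max h_t>u/\sqrt t\}\le Ce^{-cu}$.*

*Proof.* Let $w=\varepsilon u$, with $\varepsilon$ small and fixed. We may suppose $w\ge1$. By 2.5(b) and Doob's inequality, $\sup_sW_s\le w$ except with probability $Ce^{-cw}$. Work on this event.

For $\eta=1,\frac12,\frac14,\dots$, consider the period during which $\eta/2<\max h_s\le\eta$. At its start, $\sum h_s^2\le\eta w$. By 2.5(a), $A$ increases by at most $C\eta w$ from then on, except with probability $e^{-w/\eta}$.

During the period, $h_s$ falls from above $\eta/2$ to at most $\eta/4$ within $Cw/\eta$ sites. So $\sum d_s^2\ge c\eta^3/w$, and the period lasts at most $Cw^2/\eta^2$ steps. Together, the periods with $\eta>u/\sqrt t$ last at most $C\varepsilon^2t<t$ steps. □

**COROLLARY 2.7.** *If $\sum|d_0|\le V$ and $u\ge1$, then*

$$P\{\max|d_t|>Vu/\sqrt t\}\le Ct^{3/2}e^{-cu}.$$

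*Proof.* By (2.2), $d_t(y)=\sum_xd_0(x)K(x,y)$, where $K$ is the $t$-step transition matrix of a board. For each $y$, Lemma 2.6 applies to $\max_xK(x,y)$. Only those $y$ with $\sum_{x=y-t}^y|d_0(x)|>V/\sqrt t$ matter, and there are at most $(t+1)\sqrt t$ of them. □

By 2.6 and linearity, $\max h_t\to0$ almost surely. Hence $\sum h_t^2\to0$, and $G[h_t]\to G'(0)W_\infty$ for smooth $G$. A direct computation shows that $W_t^2+\nu^{-1}\sum h_t^2$ is a martingale. Therefore

$$\operatorname{Var}(W_\infty\mid\mathcal F_t)=\nu^{-1}\sum h_t^2,\qquad Ef^2=1+\frac1\nu=\frac{\sigma^2}{v\nu}.\tag{2.8}$$

**3. The upper bound.** We first show that rapid displacement of $h$ is very unlikely. This is where (1.2) enters.

**LEMMA 3.1.** *There is a $\beta>0$ such that $G=-\beta\log$ satisfies $Ee^{\Delta_G(a,b;\omega)}\le1$ for all positive $a,b$.*

*Proof.* Write $\Delta_G=-\beta X$ and $r=\log(a/b)$. First,

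$$X\ge\log\min(\omega,1-\omega)+\min(p,q)|r|.$$

By (1.2) and Jensen's inequality, there is an $r_0$ such that the claim holds whenever $|r|\ge r_0$ and $\beta\le\varepsilon_0$.

For $|r|\le r_0$, strong concavity of the logarithm gives $X\ge(\omega-p)r+c\,\omega(1-\omega)r^2$. So $EX\ge cr^2$. The range of $X$ has length at most $|r|$. Hence $\log Ee^{-\beta X}\le-c\beta r^2+\beta^2r^2/8\le0$ for small $\beta$. □

For the next lemma, take $h_0$ to be the indicator of $\{x\le0\}$. Then $h_t$ is nonincreasing in $x$. Fix $T\ge1$, and for $y\ge0$ put

$$\psi(y)=\max\{h_t(x):t\le T,\ x-pt\ge y\}.$$

This function is nonincreasing and vanishes for $y>T$. Let $\ell_i$ be the length of the interval on which $2^{-i-1}<\psi\le2^{-i}$.

**LEMMA 3.2.** *For every $K$ there is a $C_K$ such that $P\{\ell_i>R\}\le e^{-KR}$ for all $i\ge0$, $T\ge1$ and $R\ge C_K\sqrt T$.*

*Proof.* Multiply $h$ and $\psi$ by $2^i$. Let $N$ be a large integer, to be chosen in terms of $K$.

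Suppose $\ell_i>R$. There is an integer $y_0\in[1,T]$ with $\frac12<\psi\le1$ on $[y_0,y_0+R/2]$. Cut this interval into $2N$ closed cells of length $r=R/(4N)$. We can select $N$ cells on each of which $\psi$ varies by at most $1/N$. For each selected cell $J$, there is a multiple $b_J\in[\frac12,2]$ of $1/N$ with $1/N\le b_J-\psi\le3/N$ on $J$.

Put $U_t=b_J-h_t$, and consider it on the sites with $x-pt\in J$. There,

(i) $U_0\ge\frac12$;

(ii) $U_t\ge1/N$ for all $t\le T$;

(iii) for some $t\le T$, $U_t\le3/N$ at all these sites.

For (iii), take a time attaining $\psi$ at the right end of $J$, and use the monotonicity of $h_t$.

There are at most $C_NT$ choices for $y_0$, the cells, and the $b_J$. Fix one choice. We bound the chance that (i)–(iii) hold in all $N$ cells.

Take a smooth $\chi_J$ with values in $[0,1]$ and $|\chi_J''|\le C/r^2$. Let it equal $1$ on the middle half of $J$ and vanish outside the middle three quarters. We may suppose $r\ge16$. With $G$ as in 3.1, let

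$$Y_t^J=\sum_x\chi_J(x-pt)G(U_t(x)).$$

Stop $Y^J$ as soon as the inequality in (ii) fails, or the one in (iii) holds, or $t=T$. Before then, since $U$ also satisfies (2.1),

$$Y^J_{t+1}-Y^J_t=\sum_x\chi_J(y-p)\,\Delta_G(U_t(x-1),U_t(x);\omega_{t,x})+\sum_x[p\chi_J(y+q)+q\chi_J(y-p)-\chi_J(y)]\,G(U_t(x)),$$

where $y=x-pt$. The bracket is $O(r^{-2})$, so the second sum is at most $C(\log N)/r$. By 3.1 and Jensen's inequality, the exponential of the first sum has conditional mean at most $1$. Different cells use different pins. So the total gain $Y$ of the $N$ stopped processes satisfies

$$Ee^Y\le\exp\{CN^2T(\log N)/R\}\le e^R,$$

provided $R/\sqrt T$ is large enough in terms of $N$.

Under (i)–(iii), each cell gains at least $\frac13\beta r\log(N/3)-\beta r\ge\frac14\beta r\log N$. Thus $Y\ge\frac1{16}\beta R\log N$, and

$$P\{\ell_i>R\}\le C_NT\exp\{R-\tfrac1{16}\beta R\log N\}.$$

Choose $N$, and then $C_K$. □

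**COROLLARY 3.3.** (a) *Suppose $\sum|d_0|\le4$. For every $K$ there is a $C_K$ such that, for all $T\ge1$,*

$$E\exp\Big\{K\sum_x|h_T(x)-h_0(x-\lfloor pT\rfloor)|\Big\}\le e^{C_K\sqrt T}.$$

(b) *Suppose $h_0=\delta_0$. Except with probability $Ce^{-\sqrt T}$,*

$$\sum_{|x-pT|>y}h_T(x)\le C+C\sqrt T\,e^{-cy/\sqrt T}\quad\text{for all }y\ge0.$$

*Proof.* For the step function in 3.2, the part of the sum in (a) to the right of $pT$ is at most $1+\sum_i2^{-i}\ell_i$. By 3.2 and convexity, it has the required exponential moment. The left part is the same, after replacing $h_t(x)$ by $1-h_t(t+1-x)$ and $\omega$ by $1-\omega$. A general $h_0$ is a signed combination of step functions with total weight at most $4$. So (a) follows by convexity.

For (b), $\delta_0$ is dominated by the step function. Except with the stated probability, $\ell_i\le C\sqrt T$ for all $i\le1+\log_2T$. Then $\psi(y)\le1/T+2e^{-cy/\sqrt T}$. Sum over the support of $h_T$, and treat the left side symmetrically. □

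**PROPOSITION 3.4.** *Let $h_0$ be the indicator of one or two sites. Suppose $\max h_{t_0}\le H$ almost surely, and let $0<z<\nu/H$. Then $P\{W_\infty>m\}\le Ce^{-zm}$, where $C$ depends only on $z$, $H$, $t_0$ and the law of $\omega$.*

*Proof.* Choose $z'>z$ and $\nu'<\nu$ with $z'H<\nu'$. On $[0,H]$ let

$$G(h)=-\nu'\log(1-z'h/\nu').$$

Then $G'^2-\nu G''=(1-\nu/\nu')G'^2\le-c$. By (2.4), there is a $\delta>0$ such that $Ee^{\Delta_G}\le1$ whenever $|a-b|\le\delta$.

Call $t\ge t_0$ *rough* if $\max|d_t|>\delta$. Let $s_1<\dots<s_N$ be the rough times, and put

$$\Gamma=\sum_{j<N}\sqrt{s_{j+1}-s_j}.$$

Since $N\le A_\infty/\delta^2$, it has an exponential tail by 2.5. Given the past at a rough time, the chance that the next one comes exactly $s$ steps later is at most $Cs^{3/2}e^{-c\sqrt s}$, by 2.7. So the terms of $\Gamma$, taken as zero for $j\ge N$, have a uniformly bounded conditional exponential moment. Hence

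$$P\{\Gamma>Km\}\le P\{N>K'm\}+C^{K'm}e^{-cKm}\le Ce^{-zm},\tag{3.5}$$

if first $K'$ and then $K$ is chosen large.

Fix $i\ge1$. Cover the rough times by blocks of $4^i$ steps, starting each block at the first rough time not yet covered. Let $B_i$ be the number of blocks. Over a step outside the blocks, the exponential of the increment of $G[h_t]$ has conditional mean at most $1$. Over a whole block, it has conditional mean at most $\exp(C_12^i)$. This follows from 3.3(a), because $G$ is Lipschitz and $G[h]$ is unchanged by translation of $h$. The constant $C_1$ does not depend on $i$. Also, $G[h_{t_0}]\le C_2=2(t_0+1)G(H)$. By Fatou's lemma and Markov's inequality,

$$P\{z'W_\infty>C_2+C_12^iB_i+zm\}\le e^{-zm}.\tag{3.6}$$

No fixed $i$ need make $2^iB_i$ small, but some $i$ in a bounded range does. Successive blocks begin at rough times at least $4^i$ apart, so

$$B_i\le1+\sum_{j<N}\min\{1,(s_{j+1}-s_j)/4^i\}.$$

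Since $\sum_i2^i\min(1,s/4^i)\le4\sqrt s$, it follows that

$$\min_{i\le I}2^iB_i\le(2^{I+1}+4\Gamma)/I.$$

Choose $I$ with $4C_1K/I<z'-z$. Outside the event in (3.5) and the $I$ events in (3.6), we have $W_\infty\le m$ once $m$ is large. □

**4. The lower bound.** A large mass will be brought to one site in three stages. The first two use a change of measure. If $Q$ has entropy $\mathcal H$ relative to $P$, then for any event $F$,

$$\log P(F)\ge-(\mathcal H+\log2)/Q(F).\tag{4.1}$$

Giving one pin the density $1+a(\omega-p)$, with $|a|\le1$, shifts its mean by $av$. The entropy of this change is at most $a^2v$, and equals $\frac12a^2v(1+O(a))$.

The first stage runs the heat equation backward, as macroscopic fluctuation theory suggests [3].

**LEMMA 4.2.** *Let $0<\delta<1$. Put a unit mass on each site of row $0$. There is an $s>0$ such that, for large $N$ and $T=\lfloor sN^2\rfloor$, the following has probability at least $e^{-(\nu+\delta)N}$: in row $T$, the mass within $\delta N$ of $pT$ is at least $(1-\delta)N$.*

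*Proof.* For $0\le u\le s$, let $\varphi(u,\cdot)-1$ be the centered normal density with variance $\sigma^2(s_0+s-u)$. Take $s$ so large, and $s_0>0$ so small, that

$$\int_{-\delta}^\delta\varphi(s,y)\,dy>(1-\delta)\sup_y\varphi(0,y).$$

Put $b=\sigma^2\partial_y\log\varphi$. Then $\varphi$ solves the forward equation of the diffusion $dY=b\,du+\sigma\,dB$. So, for some finite $K$,

$$\int_{-K}^KP_y\{|Y_s|\le\delta\}\,dy>1-\delta.\tag{4.3}$$

Integration by parts gives

$$\frac12\int_0^s\!\!\int b^2\,dy\,du=\sigma^2\int[\log\varphi(0,y)-\log\varphi(s,y)]\,dy\le\sigma^2.$$

Fix a large $r$. Let $\rho(t,j)$ be the mass at site $j$ of row $t$ produced by unit masses on row $t-r$. It is at most $r+1$. Let $\mu=E\rho^2$. By (2.8), $r$ can be chosen so that $\sigma^2/(v\mu)<\nu+\delta/2$.

Define $Q$ row by row, for $0\le t<T$. Given the earlier rows, make the pins of row $t$ independent, with densities $1+a(t,j)(\omega-p)$, where

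$$a(t,j)=b\Big(\frac t{N^2},\frac{j-pt}N\Big)\frac{\rho(t,j)}{Nv\mu}.$$

Since $a=O(1/N)$, any boundedly many pins have joint density $1+O(1/N)$, given the rows before them. In particular, $E_Q\rho^2=\mu+O(1/N)$. So the entropy of $Q$ is

$$(1+o(1))\frac N{2v\mu}\iint b^2\le(\nu+\delta/2)N.$$

Now follow a ball $S_t$, averaging over $Q$. Given the past, its step has mean $p+b\rho(t,S_t)/(N\mu)$ and variance $\sigma^2+O(1/N)$. Let $K_r$ be the $r$-step transition matrix from row $t-r$. Given the past at time $t-r$, the mean of $\rho(t,S_t)$ is within $O(1/N)$ of

$$\sum_jE\{K_r(0,j)\rho(t,j)\}=\sum_iE\{K_r(i,0)\rho(t,0)\}=\mu.$$

Thus the bounded variables $b\cdot[\rho(t,S_t)-\mu]$ have conditional means $O(1/N)$ at lag $r$. Their partial sums up to $T$ are uniformly $O(N)$ in probability. By the martingale central limit theorem, $(S_t-pt)/N$ converges to $Y$ on the time scale $N^2$, whenever its starting point converges.

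Next follow two balls $S,S'$ on the same board, started $O(N)$ apart. The conditional drift of $|S_t-S'_t|$ is at least $c$ when they are together, and at least $-C/N$ otherwise. Since $E_Q|S_T-S_T'|=O(N)$, their expected time together is $O(N)$. Their steps are conditionally independent at all other times. So the two limiting diffusions are independent.

Consider the mass which starts in $[-KN,KN]$ and ends within $\delta N$ of $pT$. Its first two moments have just been found: divided by $N$, it converges in $L^2(Q)$ to the integral in (4.3). Apply (4.1). □

**LEMMA 4.4.** *Let $0<\varepsilon<1$. There are $D$ and $C_\varepsilon$ such that the following holds for large $T$. Take any mass in row $-T$ lying within $\sqrt T$ of $-pT$. With probability at least $e^{-C_\varepsilon\sqrt T}$, at least the fraction $1-\varepsilon$ of it reaches $[-D,D]$ in row $0$.*

*Proof.* In row $-t$, use the coordinate $y=j+pt$. Put $t_0=\lfloor T^{1/5}\rfloor$ and $w_t=KT^{1/10}t^{2/5}$. Under $Q$, keep the pins independent, but shift their means by

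$$-y/t\quad\text{if }t_0<t\le T,\ |y|\le w_t;\qquad\qquad-v\operatorname{sign}y\quad\text{if }1\le t\le t_0,\ |y|\le2t_0.$$

This is possible because $w_t/t\to0$ uniformly for $t\ge t_0$. The entropy is at most

$$C\sum_{t\le T}w_t^3/t^2+Ct_0^2\le CK^3\sqrt T.$$

Let $Y_t$ be the coordinate of a ball in row $-t$. As $t$ decreases from $T$ to $t_0$, the ratio $Y_t/t$ is a $Q$-martingale until $|Y_t|$ first exceeds $w_t$. When so stopped, it has second moment at most $C/t$. Apply Doob's inequality on dyadic ranges of $t$. The chance of stopping is at most

$$CK^{-2}\sum_{2^i\le T}(2^i/T)^{1/5}\le CK^{-2}.$$

Otherwise $|Y_{t_0}|=o(t_0)$, and $|Y_t|\le2t_0$ from then on. The drift toward $0$ gives, for small $c$,

$$E_Q\{e^{c|Y_{t-1}|}\mid Y_t\}\le e^{-c'}e^{c|Y_t|}+C.$$

So $e^{c|Y_0|}$ has bounded conditional mean. For large $K$ and $D$, therefore, $Q\{|Y_0|>D\}\le\varepsilon/2$. The event of the lemma then has $Q$-probability at least $\frac12$. Apply (4.1). □

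In particular, $\theta\ge(1-\varepsilon)/(2D+1)>0$.

**LEMMA 4.5.** *Let $h_0=\delta_0$. For any $D$ and $\varepsilon>0$, there is a $t$ such that, with positive probability, $h_t>\theta-\varepsilon$ on some fixed set of $2D+1$ consecutive sites.*

*Proof.* Only finitely many pins are involved. By continuity, it is enough to do this with biases equal to $w_-$ or $w_+$.

Suppose $\kappa=\min(w_-,1-w_+)>0$. Since $h_{t+2D}(x)$ is affine in each bias, endpoint biases can make it at least $\theta$ for some $x$. It is an average of $2D+1$ consecutive values of $h_t$, with weights at least $\kappa^{2D}$. These values are at most $\theta_t$. So each is at least $\theta_t-\kappa^{-2D}(\theta_t-\theta)$, which tends to $\theta$.

If $w_-=0$, use bias $0$ at $x=0$ and $w_+$ at $x>0$. Then $h_t(x)\to1$ for each $x\ge0$, and $\theta=1$. The case $w_+=1$ is symmetric. □

**PROPOSITION 4.6.** $\log P\{f>m\}=-\alpha m+o(m)$.

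*Proof.* For the upper bound, use 3.4 with $H=\theta_{t_0}$ and $t_0$ large.

For the lower bound, fix $\varepsilon$, and take $\delta<\varepsilon/(1+2C_\varepsilon)$. Use 4.2, then 4.4 with $T=\lceil(2\delta N)^2\rceil$, and then 4.5. Place them on successive, independent groups of rows, translated so that they fit together. For some $t$, this gives

$$P\{W_t\ge(\theta-\varepsilon)(1-\varepsilon)^2N\}\ge ce^{-(\nu+\varepsilon)N}.$$

By (2.8), $\operatorname{Var}(f\mid\mathcal F_t)\le W_t/\nu$. So on this event, $f>(1-\varepsilon)W_t$ with conditional probability at least $\frac12$, for large $N$. Let $\varepsilon\to0$. □

*Note.* The biases which maximize $h_t$ are $w_-$ where $d_t>0$ and $w_+$ where $d_t<0$. Suppose $w_-+w_+=1$. By symmetry and (2.2), the positive part of $d_t$ is then the law of a simple walk which starts at $-1$, steps up with chance $w_-$, and is killed at $0$. Hence $\theta=1-w_-/w_+$.

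*Note.* Proposition 4.6 can fail without (1.2). Let $\omega$ equal $0,\frac12,1$ with chances $\frac1{20},\frac9{10},\frac1{20}$, so that $\alpha=9$. With chance $20^{-2t}$, $h_t$ is the indicator of $[0,t]$. By (2.8), which is still valid, $\log P\{f>m\}\ge-(2\log20+o(1))m$. But $2\log20<6$.

**5. The ratio limit.** The error $o(m)$ in 4.6 is too large for a limit law. It will be reduced in stages. Once $\max h_t$ is small, the rest of the martingale $W_t$ is nearly normal, and adding a normal variable smooths the tail.

In the next two results, suppose

$$h_0\le\eta,\qquad\Big|\sum h_0^2-\nu s^2\Big|\le4\eta,\qquad R=W_\infty-W_0.\tag{5.1}$$

A number $Z$ is fixed, and constants may depend on it. Take $\eta$ sufficiently small and $s$ sufficiently large.

**LEMMA 5.2.** *Let $z$ be complex, with $|z|\le Z$ and real part $x$. Then*

(a) $|\log Ee^{xR}-x^2s^2/2|\le C\eta s^2$;

(b) $|Ee^{zR}-e^{z^2s^2/2}|\le C\eta s^2e^{x^2s^2/2}$, *provided* $\eta s^2\le1$.

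*Proof.* Let $G(h)=zh+z^2h^2/(2\nu)$. By (2.4), $\log Ee^{\Delta_G}=O(\eta(a-b)^2)$. So there is a martingale

$$D_t^z=\exp\{G[h_t]-G[h_0]+O(\eta A_t)\},\qquad D_0^z=1.$$

By 2.5 and Schwarz's inequality, $E|D^z_t|^2\le e^{Cs^2}$. So its limit has mean $1$, and can be written

$$D^z_\infty=\exp\{zR-z^2s^2/2-\mathcal E_z\},\qquad|\mathcal E_z|\le C\eta(1+A_\infty).$$

Let $Q$ have density $D_\infty^x$. By Schwarz's inequality and 2.5, $E_Qe^{A_\infty}\le e^{Cs^2}$. Jensen's inequality then gives $E_QA_\infty\le Cs^2$ and $E_Qe^{C\eta(1+A_\infty)}\le e^{C'\eta s^2}$.

Now $Ee^{xR}=e^{x^2s^2/2}E_Qe^{\mathcal E_x}$, which proves (a). The difference in (b) equals $E\{e^{zR}(1-e^{-\mathcal E_z})\}$. Its modulus is at most $e^{x^2s^2/2}(E_Qe^{C\eta(1+A_\infty)}-1)$. □

Write $\Psi=1-\Phi$.

**COROLLARY 5.3.** *Uniformly for $y\le Zs^2$,*

$$|\log P\{R>y\}-\log\Psi(y/s)|\le C(\sqrt\eta\,s^2+s).$$

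*If $s\to\infty$ with $\eta s^4\le1$, the left side tends to $0$ uniformly.*

*Proof.* Suppose $y\ge0$. Then $\log\Psi(y/s)=-y^2/(2s^2)+O(s)$. The upper bound on $P\{R>y\}$ follows from 5.2(a) and Markov's inequality.

For the lower bound, put $\Delta=C_0(\sqrt\eta s^2+s)$, and tilt the law of $R$ by $e^{xR}$, with $x=(y+\Delta)/s^2$. By 5.2(a), used with $Z+2$, the tilted chance that $|R-xs^2|\ge\Delta$ is at most

$$2\exp\{-\Delta^2/(2s^2)+C\eta s^2\}\le\tfrac12,$$

if $C_0$ is large. Undoing the tilt gives $\log P\{R>y\}\ge-y^2/(2s^2)-C\Delta$. Negative $y$ are covered by monotonicity.

For the second claim, tilt with $x=y/s^2\ge0$. Let $F$ be the tilted distribution function of $R-y$. Fix $Z'$. By 5.2, the characteristic function of $F$ differs from $e^{-\xi^2s^2/2}$ by $O(s^{-2})$ for $|\xi|\le Z'$. The difference is also $O(s|\xi|)$, since 5.2(a) bounds the first absolute moment by $Cs$. Esseen's smoothing inequality gives

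$$\sup_u|F(u)-\Phi(u/s)|\le O(s^{-2}\log s)+C/(sZ'),$$

with the last $C$ absolute. As $Z'$ is arbitrary, the left side is $o(1/s)$. Now

$$P\{R>y\}=e^{-xy}Ee^{xR}\int_{(0,\infty)}e^{-xu}\,dF(u).$$

The integral is within $o(1/s)$ of its normal counterpart, which is at least $c/s$. This settles $y\ge0$. For $y<0$, use the estimate on $F$ with $x=0$. □

Return to $h_0=\delta_0$.

**LEMMA 5.4.** *Let $s^2=\eta^2m$, with $\eta$ small and $s$ large. There are a stopping time $\tau$ and an event $\mathcal G\in\mathcal F_\tau$ such that*

$$\max h_\tau\le\eta\quad\text{and}\quad\nu s^2-4\eta\le\sum h_\tau^2\le\nu s^2\quad\text{on }\mathcal G,$$

*while $P\{f>m/2,\ \mathcal G^c\}\le e^{-4\alpha m}$.*

*Proof.* Let $T=\lceil Km^2/\eta^2\rceil$. By 2.6, $K$ can be chosen so that $P\{\max h_T>\eta\}\le e^{-5\alpha m}$. Put

$$\mathcal G=\Big\{\max h_T\le\eta,\ \sum h_T^2>\nu s^2\Big\}.$$

Let $\tau$ be the first $t\ge T$ with $\sum h_t^2\le\nu s^2$. On $\mathcal G$, one step after $T$ changes this sum by at most $2\eta\sum|d_t|\le4\eta$. This proves the first assertion.

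By 3.3(b), except with probability $e^{-5\alpha m}$, at most $m/8$ of $W_T$ lies farther than $C\sqrt T\log(1/\eta)$ from $pT$. If also $W_T\ge m/4$, Schwarz's inequality gives

$$\sum h_T^2\ge cm\eta/\log(1/\eta)>\nu s^2.$$

So, apart from the two exceptional events, $\mathcal G^c$ entails $\max h_T\le\eta$, $\sum h_T^2\le\nu s^2$ and $W_T<m/4$. In that case, 2.5(b) with $z=24\alpha$ bounds the conditional chance of $f>m/2$ by $\exp(-6\alpha m+Cs^2)$. □

Let $g(x)=-\log P\{f>x\}$. For a given large $m$, say that the pair $(\varepsilon,S)$ is *admissible* if

$$|g(x)-g(m)-\alpha(x-m)|\le\varepsilon|x-m|+S\quad\text{for }0\le x\le2m.\tag{5.5}$$

**LEMMA 5.6.** *Let $s^2=\eta^2m$, with $\eta$ small and $s$ large. Suppose $(\varepsilon,S)$ is admissible, $\varepsilon\le\alpha$, and $S\le s^2$. Then*

$$\big(\varepsilon+2\sqrt{S+S'}/s,\ S'\big)$$

*is admissible, where $S'=C(\sqrt\eta s^2+s)$. If $s\to\infty$ with $\eta s^4\le1$, one can take $S'=o(1)$ instead.*

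*Proof.* For $|x-m|\le2s^2$, define $\tilde g$ by

$$e^{-\tilde g(x)}=E\{\Psi((x-W_\tau)/s);\ \mathcal G\}.$$

By 5.4 and 4.6,

$$e^{-g(x)}=(1+O(e^{-\alpha m}))\,E\{P(f>x\mid\mathcal F_\tau);\ \mathcal G\}.$$

We first discard, from both expectations, the part where $x-W_\tau>Zs^2$. By 2.5(b), both integrands are at most $\exp(-3\alpha is^2+Cs^2)$ where $x-W_\tau>is^2$. By (2.8), Chebyshev's inequality and (5.5),

$$P\{\mathcal G,\ W_\tau\ge x-(i+1)s^2\}\le2P\{f>x-(i+1)s^2-2s\}\le\exp\{-g(x)+2\alpha is^2+Cs^2\}.$$

If the middle threshold is negative, the last bound follows from $g(m)\le2\alpha m$. Sum over $i\ge Z$. For a large fixed integer $Z$, the discarded parts are at most $e^{-g(x)-s^2}$. Corollary 5.3 applies to what remains. Therefore

$$|g(x)-\tilde g(x)|\le S'/2\quad\text{for }|x-m|\le2s^2.$$

The function $\Psi(u)e^{u^2/2}=(2\pi)^{-1/2}\int_0^\infty e^{-ut-t^2/2}dt$ is log-convex, and mixtures preserve log-convexity. Hence

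$$\phi(t)=\tilde g(m+t)-\tilde g(m)-\alpha t-t^2/(2s^2)$$

is concave, with $\phi(0)=0$.

Let $r=s\sqrt{S+S'}\le2s^2$. By (5.5), $\phi(\pm r)\ge-(\varepsilon+\frac32r/s^2)r$. Concavity gives $\phi(t)\ge-(\varepsilon+\frac32r/s^2)|t|$ for $|t|\le r$. It also gives $\phi(t)\le-\phi(-t)$, and hence the matching upper bound. This proves the claim for $|x-m|\le r$. For $|x-m|>r$, use (5.5) and $S\le(r/s^2)|x-m|$. □

*Proof of Theorem 1.6.* The first assertion is 4.6. It shows that $(0,\zeta_0m)$ is admissible for some $\zeta_0=\zeta_0(m)\to0$. We may suppose $\zeta_0>m^{-8/9}$.

Given an admissible pair with $S=\zeta m$ and $m^{-8/9}\le\zeta\le\zeta_0$, apply 5.6 with $s^2=\zeta^{0.9}m$ and $\eta=\zeta^{0.45}$. For large $m$,

$$S'=C(\zeta^{1.125}m+\zeta^{0.45}m^{1/2})\le\zeta^{1.01}m.$$

The value of $\varepsilon$ increases by at most $3\zeta^{0.05}$. Iterate with $\zeta_{i+1}=\max(\zeta_i^{1.01},m^{-8/9})$, until $\zeta=m^{-8/9}$. At that point $s^2=m^{1/5}$ and $\eta s^4=1$. So one more step gives $S=o(1)$.

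The total increase in $\varepsilon$ is $O(\zeta_0^{0.05})=o(1)$, so $\varepsilon\le\alpha$ throughout. Thus $g(m+x)-g(m)\to\alpha x$ for every fixed $x$. □

**6. The mode.** Let $f_j$ be the version of $f$ whose target is site $j$ of row $n$. Two facts remain to be proved: large values of $f_j$ come singly, and $f_j$ governs $P_n(j)$.

**LEMMA 6.1.** *There is an $\alpha'>\alpha$ such that $P\{f_i>u,\ f_j>u\}\le Ce^{-\alpha'u}$ for all $i<j$ and $u\ge0$.*

*Proof.* By 3.4, it is enough to find $t$ and $H<2\theta$ with this property: from any site $t$ rows above, on any board with biases in $[w_-,w_+]$, the chance of ending in $\{i,j\}$ is at most $H$. If $\theta=1$, take $H=1$. Otherwise $\kappa=\min(w_-,1-w_+)>0$.

Fix $s$ with $\theta_s\le5\theta/4$, and let $t\ge s$. Suppose the chance in question exceeds $3\theta/2$. Then, $s$ rows from the end, the ball has chance at least $\theta/4$ of being at a site from which both $i$ and $j$ can be reached. In particular, $j-i\le s$.

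Consider the pin at site $i$, exactly $j-i$ rows from the end. The ball meets it with chance at least $\theta\kappa^s/4$. One exit from this pin can lead to $i$ but not $j$, and the other to $j$ but not $i$. Move its bias to the more distant of $w_-$ and $w_+$. This raises the chance of one of the two endings by at least

$$c_0=\theta\kappa^{2s}(w_+-w_-)/8.$$

The raised chance is still at most $\theta_t$. So we may take $H=\max(3\theta/2,\ 2\theta_t-c_0)$, which is below $2\theta$ for large $t$. □

Put $r=\lceil(\log n)^{40}\rceil$ and $x_j=(j-np)/(\sigma\sqrt n)$. Let $V_j$ be the value of $W_r$ for the target $j$ in row $n$. It is independent of $\{V_i:|i-j|>r\}$.

**LEMMA 6.2.** *Uniformly in $j$, except with probability $o(n^{-2})$,*

$$|f_j-V_j|\le1/\log n\qquad\text{and}\qquad|\sigma\sqrt{2\pi n}\,P_n(j)-e^{-x_j^2/2}V_j|\le1/\log n.$$

*Proof.* By unimodality, $\sum|d_t|=2\max h_t$. Apply 2.6 up to time $\lfloor t/2\rfloor$, and 2.7 from there to $t$, both with $u=t^{1/12}$. Except with probability $o(n^{-2})$,

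$$\sum_xd_t(x)^2\le\max|d_t|\sum|d_t|\le Ct^{-5/4}\quad\text{for all }t\ge r.\tag{6.3}$$

Then $A_\infty-A_r\le C(\log n)^{-10}$. The supermartingale used for 2.5(b) gives the first estimate.

Let $b_t$ be the binomial $(t,p)$ probability function. The conditional mean of $P_n(j)$, given the last $t$ rows of pins, is

$$Y_t=\sum_xh_t(x)b_{n-t}(j-x).$$

Its increments are $-\sum_x(\omega_{t,x}-p)d_t(x)b_{n-t-1}(j-x)$. Under (6.3), the squared coefficients for $r\le t<n$ add up to at most

$$C\sum_{t=r}^{n-1}t^{-5/4}/(n-t)\le Cn^{-1}(\log n)^{-10}.$$

By Hoeffding's lemma again, $|P_n(j)-Y_r|\le n^{-1/2}(\log n)^{-2}$, except with probability $o(n^{-2})$.

Finally, the binomial local limit theorem gives $\sigma\sqrt{2\pi n}\,b_{n-r}(j-x)=e^{-x_j^2/2}+O(r/\sqrt n)$ for $0\le x\le r$. Since $V_j\le r+1$, the second estimate follows. □

*Proof of Theorem 1.5.* By Theorem 1.6, $u_n$ can be chosen with

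$$\sqrt{2\pi}\,a_nP\{f>u_n\}\to1.$$

Then $\alpha u_n\sim\frac12\log n$. For $0\le j\le n$, consider the points

$$(y_j,\xi_j)=\big((j-np)/a_n,\ \alpha(e^{-x_j^2/2}V_j-u_n)\big).$$

Fix $x$. Then $\xi_j>x$ means $V_j>(u_n+x/\alpha)e^{x_j^2/2}$. By 4.6 and 6.2, the indices with $|x_j|>2$ contribute $o(1)$ to $\sum_jP\{\xi_j>x\}$. Discard them.

Since $x_j^2=2y_j^2/\log n$, the threshold is $u_n+(x+y_j^2/2)/\alpha+o(1)$ for bounded $y_j$. So 1.6 and 6.2 give

$$P\{\xi_j>x\}\sim e^{-x}e^{-y_j^2/2}/(\sqrt{2\pi}\,a_n).$$

The ratio limit also implies $P\{f>u+t\}\le Ce^{-\alpha t/2}P\{f>u\}$ for large $u$ and all $t\ge0$. Hence $P\{\xi_j>x\}\le Ce^{-cy_j^2}/a_n+o(n^{-2})$ for all $j$. By dominated convergence, for every interval $J$, bounded or not,

$$\sum_{y_j\in J}P\{\xi_j>x\}\to e^{-x}\int_Jd\Phi.$$

We now use [1, Theorem 1]. If each indicator $I_j$ is independent of $\{I_i:|i-j|>r\}$, then the variation distance from $\sum I_j$ to the Poisson law with the same mean is at most

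$$2\sum_{|i-j|\le r}EI_i\,EI_j+2\sum_{0<|i-j|\le r}EI_iI_j.$$

Let $I_j$ indicate that $(y_j,\xi_j)$ falls in a given finite union of rectangles above level $x$. There are $O(r\sqrt n)$ pairs. By 6.1 and 6.2, each contributes $O(n^{-1/2-c})$. So the bound tends to zero.

Thus the points converge to a Poisson process on $[-\infty,\infty]\times(-\infty,\infty]$, with intensity $d\Phi(y)\,e^{-x}dx$. The highest point of this process has distribution function $\Phi(y)\exp(-e^{-x})$. It is almost surely strictly above the second highest.

Consequently, changing all the $\xi_j$ by amounts tending uniformly to zero in probability leaves the highest point unique, with probability tending to one, and does not affect its limit law. By 6.2, this proves the theorem for $kP_n(j)$.

In particular, $\max_jkP_n(j)\le Cl\log n$ with probability tending to one. Given the pins, $N_j$ is binomial with mean $kP_n(j)$. By Bernstein's inequality and a union bound, with probability tending to one,

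$$\max_j|N_j-kP_n(j)|/l\le C(\log n)/\sqrt l.$$

This tends to zero because $l\gg(\log n)^2$. So the theorem holds for $N_j$ as well. □
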